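# A Short Proof of the Regret Bound for Joint Optimization of Multiple Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair scheduling and similar problems ask a learner to maximize a concave $L$-Lipschitz function of $K$ long-term average rewards. Agarwal and Aggarwal state that a posterior sampling algorithm for this problem has regret $\tilde O(LKDS\sqrt{A/T})$, plus a mixing term. We show that this is false for the algorithm as printed, whose regret can decay more slowly than every power of $T$. We change one line, so that epoch $e$ lasts $\lceil e/A\rceil$ steps, and prove the full bound for the corrected algorithm, with no mixing term. The proof is short and self-contained. It uses the Poisson equation of the true MDP and Hoeffding's inequality, and it needs no value function of a sampled MDP.

## 1. Introduction

A base station that serves several users is judged by how fairly it divides throughput among them. The same holds for a server shared by several queues. In these systems the objective is a concave function of several long-term averages, and an optimal policy may have to randomize.

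Agarwal and Aggarwal (2023) study this problem for an unknown ergodic Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$. Their algorithm draws a model from a Dirichlet posterior, solves a convex program for it, and follows the resulting policy until some visit count doubles. Their main result (Theorem 2) asserts that

$$R_T\le \tilde O\left(LKDS\sqrt{\frac AT}+\frac{SACD}{(1-\rho)T}\right),\tag{1}$$

where every policy is within $C\rho^t$ of stationarity after $t$ steps.

**This statement cannot be proved as printed, because it is false.** The doubling rule draws only $O(SA\log T)$ models in $T$ steps, and there is a substantial chance that none of them recommends the best action. We therefore fix the epoch lengths in advance, as Agarwal and Aggarwal do in their experiments. We keep the rest of the algorithm, the class of objectives, the two-sided regret and the rate.

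The symbol $D$ also needs interpretation. The theorem is Bayesian, so $R_T$ is a number, whereas $D$ is an unbounded random variable under a Dirichlet prior. We read $D$ in (1) as its mean, and prove the bound with the smaller quantity $\bar D=\mathbb E\min\{D,T\}$. Our theorem allows general priors, so it also covers the reading in which $D$ is a fixed bound on the diameter over the support of the prior.

The simplification comes from treating the model error as one more reward. The bias of a nonnegative reward is at most $D$ times its long-term average. Applied to the model error, this inequality lets us pass from the sampled steady state to the true steady state, and then to the states actually visited.

The paper contributes the following.

- A proof, from three short lemmas, that the corrected algorithm has regret at most $30LK\bar DS\sqrt{A\log(2AT)/T}$.
- A one-epoch comparison (Lemma 2) that assumes nothing about the sampled model and uses no mixing rate.
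- A counterexample to (1) for the printed algorithm, already with one linear objective.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithm and the regret bound, Section 5 gives the counterexample, and Section 6 concludes.

## 2. Related Work

Cheung (2019) treats concave objectives of average rewards by combining optimism with Frank–Wolfe updates, and Brantley et al. (2020) treat the episodic case. The use of Jensen's inequality on occupancy measures is standard in this literature. The Bellman error analysis of Agarwal and Aggarwal (2023) also appears in Agarwal, Aggarwal and Lan (2022) and, with constraints, in Agarwal, Bai and Aggarwal (2022). The argument given for (1) has seven lemmas. It uses limits of discounted value functions, an auxiliary extremal MDP for each epoch and objective, a mixing estimate, and Azuma's inequality in each epoch. None of these is needed here.

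The Bayesian analysis of posterior sampling for MDPs is due to Osband, Russo and Van Roy (2013). Our Lemma 3 is their confidence-set argument, which builds on Weissman et al. (2003) and Jaksch, Ortner and Auer (2010). Osband and Van Roy (2016) observed that the posterior sampling identity fails when it is weighted by a random epoch length. This exposed a gap in Abbasi-Yadkori and Szepesvári (2015), and the proof of (1) has the same gap. Their example refutes a step of the proof, while ours refutes the regret bound for the count-doubling rule.

The closest correct analysis that we know is that of Ouyang et al. (2017), for one linear objective. They add to the doubling rule a linearly growing cap on epoch lengths, and Provodin, Kaptein and Pechenizkiy (2024) use the same rules with constraints. We borrow the linear growth. Deterministic schedules were used by Theocharous et al. (2017) for models with a scalar parameter. Compared with Ouyang et al., we need no stopping-time version of the sampling identity, no count of random epochs, and no comparison of consecutive epoch lengths. We also drop their uniform bound on the bias span, which a Dirichlet prior does not satisfy in general.

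Lemma 1 is the fixed-policy form of Theorem 4 of Bartlett and Tewari (2009). The identity that opens the proof of Lemma 2 is classical perturbation theory (Schweitzer, 1968), and relative error bounds through hitting times appear in Cho and Meyer (2000). Our addition is to apply these estimates to the model error itself. All three lemmas are proved in full.

## 3. Problem Formulation

The state and action spaces $\mathcal S$ and $\mathcal A$ have sizes $S$ and $A$. We write $x=(s,a)$ for a state-action pair, and $X_t=(S_t,A_t)$ for the pair at time $t\ge1$. The reward $r=(r^1,\dots,r^K):\mathcal S\times\mathcal A\to[0,1]^K$ is known, and the transition kernel $P$ is unknown. Policies are stationary and may randomize.

**Definition 1 (Diameter).** The diameter $D$ of $P$ is the supremum, over policies and states $s\ne s'$, of the expected number of steps needed to reach $s'$ from $s$. If $S=1$, set $D=1$.

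**Assumption 1.** The kernel $P$ is drawn from a known prior under which $D<\infty$ almost surely.

**Assumption 2.** The objective $f$ is concave, and $|f(y)-f(z)|\le L\|y-z\|_1$ for all $y,z\in[0,1]^K$.

Every Dirichlet prior satisfies Assumption 1, since $D\le1/\min_{x,s'}P(s'|x)$. Both assumptions therefore follow from those of Agarwal and Aggarwal.

For a kernel $Q$ and a function $h$ on states, put $Qh(x)=\sum_{s'}Q(s'|x)h(s')$. Put $\langle q,g\rangle=\sum_xq(x)g(x)$, viewing a function of the state as a function of the pair when needed. We use the elementary fact that the means of $h$ under two distributions differ by at most their total variation distance times $\operatorname{sp}(h)=\max h-\min h$.

The steady state distributions of $Q$ form the nonempty compact convex set

$$\Omega(Q)=\Big\{q\ge0:\ \sum_xq(x)=1,\ \ \langle q,Qh\rangle=\langle q,h\rangle\text{ for all }h:\mathcal S\to\mathbb R\Big\}.$$

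The *policy of* $q$ is $\pi(a|s)=q(s,a)/\sum_bq(s,b)$, taken to be uniform if the denominator vanishes. Define

$$F(Q)=\max_{q\in\Omega(Q)}f(\langle q,r\rangle).\tag{2}$$

Since $D<\infty$, each policy $\pi$ induces an irreducible chain under $P$, with a unique steady state distribution $d_\pi$ on pairs. Its long-term average reward is $\langle d_\pi,r\rangle$, and $\Omega(P)$ is the set of all $d_\pi$. Thus $F(P)$ is the optimal value. The regret is

$$R_T=\mathbb E\big|F(P)-f(\hat r_T)\big|,\qquad \hat r_T=\frac1T\sum_{t=1}^Tr(X_t),$$

where the expectation includes the draw of $P$.

## 4. Model-based Algorithm

### 4.1 Algorithm Description

Time is divided into epochs. Let $H_e$ be the history of states and actions when epoch $e$ begins, and let $n_e(x)$ be the number of visits to $x$ before that epoch.

> **Algorithm 1.** Let $\pi_1$ be the uniform policy. For $e=1,2,\dots$:
>
> 1. If $e\ge2$, draw $P_e$ from the posterior of $P$ given $H_e$. Let $q_e$ solve (2) for $Q=P_e$, and let $\pi_e$ be the policy of $q_e$.
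> 2. Follow $\pi_e$ for $\lceil e/A\rceil$ steps.

Ties are broken by any measurable rule. The algorithm needs neither $T$ nor $D$. Under the uniform Dirichlet prior, Step 1 draws each row independently from the Dirichlet distribution whose parameters are one plus the transition counts.

The printed algorithm uses that prior and differs only in its Line 11, which replaces Step 2 by the following.

> 2′. Follow $\pi_e$ until some pair $x$ has been visited $\max\{1,n_e(x)\}$ times in this epoch.

### 4.2 Regret

Lemma 1 bounds the bias. Lemma 2 uses it to charge the gap between the predicted and true average rewards of a policy to the model errors met along its trajectory. Lemma 3 sums those errors. In the first two lemmas, $P$ is a fixed kernel with $D<\infty$, and all trajectories evolve under $P$.

**Lemma 1.** *Let $\pi$ be a policy, let $d=d_\pi$, and let $g\ge0$ be a function on pairs. There is a function $h$ on states with $0\le h\le D\langle d,g\rangle$ that solves the Poisson equation*

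$$\sum_a\pi(a|s)\,(g+Ph)(s,a)=\langle d,g\rangle+h(s)\qquad(s\in\mathcal S).\tag{3}$$

*Along any trajectory of $\pi$,*

$$\sum_{t=1}^n\big(g(X_t)-\langle d,g\rangle\big)=h(S_1)-h(S_{n+1})+\sum_{t=1}^n\xi_t,\tag{4}$$

*where the $\xi_t=g(X_t)+h(S_{t+1})-\langle d,g\rangle-h(S_t)$ are martingale differences.*

**Proof.** The transition matrix $P_\pi$ on states is irreducible, so the range of $I-P_\pi$ consists of all functions with stationary mean zero. Hence (3) has a solution, and we normalize it by $\min h=0$. Equation (3) says that $\xi_t$ has conditional mean zero, and (4) follows by telescoping.

Start at a state where $h=0$, and let $n$ be the number of steps needed to reach a given state $s$. The $\xi_t$ are bounded and $\mathbb En\le D$. Optional stopping in (4) therefore gives

$$h(s)=\mathbb E\sum_{t=1}^n\big(\langle d,g\rangle-g(X_t)\big)\le D\langle d,g\rangle.\qquad\blacksquare$$

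**Lemma 2.** *Let $Q$ be any kernel, let $\pi$ be the policy of some $q\in\Omega(Q)$, and let $d=d_\pi$. Put $\delta(x)=\|Q(\cdot|x)-P(\cdot|x)\|_{TV}$. For every $g$ with values in $[0,1]$ and every $n\ge1$, a trajectory of $\pi$ from any initial state satisfies*

$$n\,|\langle q-d,g\rangle|\le D+2D\,\mathbb E\sum_{t=1}^n\delta(X_t).$$

**Proof.** Average (3) over the state marginal of $q$, and use $\langle q,h\rangle=\langle q,Qh\rangle$. This gives

$$|\langle q-d,g\rangle|=|\langle q,Qh-Ph\rangle|\le D\langle d,g\rangle\langle q,\delta\rangle.\tag{5}$$

Call the left side $\Delta$, and put $u=D\langle q,\delta\rangle$ and $v=D\langle d,\delta\rangle$. Inequality (5) also holds with $\delta$ in place of $g$, and then it gives $u-v\le uv$. Therefore

$$\Delta\le\min\{1,u\}\le\frac{2u}{1+u}\le2v.$$

Taking expectations in (4), again with $\delta$ in place of $g$, gives

$$(n-D)v\le D\,\mathbb E\sum_{t=1}^n\delta(X_t).$$

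If $n\le D$, the lemma follows from $\Delta\le1$. Otherwise it follows from $n\Delta\le D+2(n-D)v$. $\blacksquare$

Now run Algorithm 1 for $T$ steps. Let $I_1,\dots,I_m$ be the epochs, with the last one cut off at time $T$. Put $\tau_e=|I_e|$ and $\tau=\max_e\tau_e$. All of these are deterministic.

No model is drawn in the first epoch, which lasts one step. For notation only, set $P_1=P$ and let $q_1$ solve (2) for $P$. By the definition of a posterior draw,

$$(H_e,P_e)\text{ and }(H_e,P)\text{ have the same distribution for every }e.\tag{6}$$

Define the model errors and their total by

$$\delta_e(x)=\|P_e(\cdot|x)-P(\cdot|x)\|_{TV},\qquad W=\sum_{e=1}^m\sum_{t\in I_e}\delta_e(X_t).$$

**Lemma 3.** *Let $w=SA\tau+6S\sqrt{AT\log(2AT)}$. Then $\mathbb P(W>w)\le T^{-2}$.*

**Proof Sketch.** Hoeffding's inequality puts $P$ near the empirical kernel, and (6) transfers this to $P_e$. At the $j$-th visit to a pair, the empirical kernel of the current epoch uses at least $j-\tau$ samples of that pair. Summing over visits gives $w$. The full proof is in Appendix A.1.

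**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $T\ge1$,*

$$R_T\le30\,LK\bar DS\sqrt{\frac{A\log(2AT)}T},\qquad\bar D=\mathbb E\min\{D,T\}.$$

**Proof.** Since $R_T\le LK$, we may assume $T\ge A$. Write $d_e=d_{\pi_e}$. The average $\bar d=\frac1T\sum_e\tau_ed_e$ lies in $\Omega(P)$. By Assumption 2 and $F(P_e)=f(\langle q_e,r\rangle)$,

$$0\le F(P)-f(\langle\bar d,r\rangle)\le\frac1T\sum_e\tau_e\Big(F(P)-F(P_e)+L\|\langle q_e-d_e,r\rangle\|_1\Big).$$

Each $\tau_e(F(P)-F(P_e))$ has mean zero by (6), because $\tau_e$ is deterministic. Adding the Lipschitz bound on $|f(\langle\bar d,r\rangle)-f(\hat r_T)|$ gives $R_T\le\frac LT\sum_{k=1}^K\mathbb EU_k$, where

$$U_k=\Big|\sum_e\sum_{t\in I_e}\big(r^k(X_t)-\langle d_e,r^k\rangle\big)\Big|+\sum_e\tau_e\,|\langle q_e-d_e,r^k\rangle|.\tag{7}$$

Condition on $P$. For the first term of (7), apply (4) in each epoch with $g=r^k$. The boundary terms total at most $mD$ in absolute value. Each policy is chosen before its epoch starts, so the $\xi_t$ are martingale differences over the whole run. Each is a conditionally centered variable from $[0,1+D]$, so its variance is at most $(1+D)^2/4\le D^2$. By orthogonality, the first term has conditional mean at most $D(m+\sqrt T)$.

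For the second term, apply Lemma 2 in each epoch $e\ge2$, conditionally on $P$, $H_e$ and $P_e$. The first epoch contributes at most $1\le D$. The two estimates together give

$$\mathbb E[U_k\mid P]\le D\big(2m+\sqrt T+2\,\mathbb E[W\mid P]\big).$$

We may replace $D$ here by $\min\{D,T\}$, since $U_k\le2T$ and $m\ge1$. As $W\le T$, Lemma 3 gives $\mathbb E[\min\{D,T\}W]\le\bar Dw+1$. Using $\bar D\ge1$, we obtain

$$R_T\le\frac{LK\bar D}T\big(2m+\sqrt T+2w+2\big).\tag{8}$$

Finally, the first $m-1$ epochs are complete, so $m(m-1)/(2A)\le T$. Hence $m\le1+\sqrt{2AT}$ and $\tau\le1+(m-1)/A\le1+\sqrt{2T/A}$. Since $T\ge A$, both $m$ and $SA\tau$ are at most $\frac52S\sqrt{AT}$. The bracket in (8) is therefore at most

$$\big(13+12\sqrt{\log(2AT)}\big)S\sqrt{AT}\le30\,S\sqrt{AT\log(2AT)}.\qquad\blacksquare$$

## 5. Regret with Doubling Epochs

This section shows that the printed algorithm had to be changed. It plays no part in the proof of Theorem 1.

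Take $\mathcal S=\{1,\dots,S\}$ with any $S\ge2$, two actions $a_1,a_2$, and the uniform Dirichlet prior. Let $K=1$, $f(y)=y$ and $r(s,a)=\mathbf 1\{s=1\}$. When $a_1$ is good, a sampled model recommends $a_2$ only if its draw for $a_2$ is unusually good.

**Lemma 4.** *Let $0<\varepsilon<1/3$. Suppose that $Q$ has positive entries and*

$$Q(1|s,a_1)>1-\varepsilon,\qquad Q(1|s,a_2)<1-3\varepsilon\qquad\text{for all }s.\tag{9}$$

*Then the policy of every solution of (2) plays only $a_1$.*

The proof is in Appendix A.2. Write $R_T(P)$ for the regret conditional on the true kernel.

**Proposition 1.** *On this instance, the algorithm with Step 2′ satisfies $T^\eta R_T\to\infty$ for every $\eta>0$. Moreover, for each $\eta>0$ we have $T^\eta R_T(P)\to\infty$ for all $P$ in a set of positive prior probability on which $D$, $C$ and $1/(1-\rho)$ are bounded.*

**Proof.** Put $\theta=2^{-\eta/(2S)}$, and choose $\varepsilon\in(0,1/3)$ with $(1-3\varepsilon)^S>\theta$. Consider the kernels whose entries all exceed $\kappa$ and which satisfy

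$$1-\varepsilon<P(1|s,a_1)<1-\varepsilon/2<P(1|s,a_2)\qquad\text{for all }s.$$

For small $\kappa>0$ they form a nonempty open set, which has positive prior probability. On this set $D\le1/\kappa$. Any two rows are within total variation distance $\varepsilon$, so we may take $C=1$ and $\rho=\varepsilon$. Fix such a $P$.

Consider an auxiliary run that forms epochs and draws models as the algorithm does, but always plays $a_1$. Given its trajectory, the draws are independent. Let $p_e>0$ be the conditional probability that $P_e$ satisfies (9), and let $m_T$ be the number of epochs begun by time $T$.

Couple the algorithm to this run until it first plays $a_2$. Its first action is $a_1$ with probability $1/2$. By Lemma 4, it keeps playing $a_1$ as long as the draws satisfy (9). Hence

$$R_T(P)\ge\frac12\,\mathbb E\Big[\,|F(P)-\hat r_T|\prod_{e=2}^{m_T}p_e\Big],\tag{10}$$

where the right side refers to the auxiliary run. That run has the following three properties almost surely.

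First, $\hat r_T$ converges to the stationary probability of state 1 under $a_1$. This is an average of the numbers $P(1|s,a_1)$, so it is below $1-\varepsilon/2$. Always playing $a_2$ shows that $F(P)>1-\varepsilon/2$. Thus $|F(P)-\hat r_T|$ has a positive limit.

Second, a pair that has ended $i$ epochs has been visited at least $2^{i-1}$ times. Only $S$ pairs are ever visited, so $m_T-1\le S(1+\log_2T)$.

Third, every pair $(s,a_1)$ is visited infinitely often. By the strong law, the Beta posterior of $P(1|s,a_1)$ has mean tending to the true value and variance tending to zero. The rows for $a_2$ keep their prior, under which $P_e(1|s,a_2)$ is $\mathrm{Beta}(1,S-1)$. Therefore

$$p_e\to\big(1-(3\varepsilon)^{S-1}\big)^S\ge(1-3\varepsilon)^S>\theta.$$

The last two properties show that the product in (10) is at least $c\,\theta^{S(1+\log_2T)}=c\,(2T)^{-\eta/2}$, for a random $c>0$ that does not depend on $T$. Fatou's lemma gives $T^\eta R_T(P)\to\infty$. A second application, over the prior, gives $T^\eta R_T\to\infty$. $\blacksquare$

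So no $\tilde O(T^{-1/2})$ bound holds for the printed algorithm, either on average over the prior or for every fixed ergodic MDP.

The corrected algorithm does attain this Bayesian rate on the same instance. Under the uniform Dirichlet prior, each entry of $P$ is below $1/y$ with probability at most $S/y$. Hence $\mathbb P(D>y)\le S^3A/y$ and $\bar D\le1+S^3A\log T$, and Theorem 1 applies.

## 6. Conclusion

The regret rate stated by Agarwal and Aggarwal holds when epoch $e$ lasts $\lceil e/A\rceil$ steps, and fails under their doubling rule. Treating the model error as a reward keeps the proof inside the true MDP, which removes the mixing term and accommodates Dirichlet priors. The correction costs $O(\sqrt{AT})$ solutions of the convex program in place of $O(SA\log T)$.

Like the original claim, Theorem 1 is Bayesian. We leave open a guarantee for each fixed MDP, and the question of how few posterior draws suffice for this rate.

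## Appendix A. Proofs of the Remaining Lemmas

### A.1 Proof of Lemma 3

We use Hoeffding's (1963) inequality: the average of $n$ independent variables in $[0,1]$ exceeds its mean by more than $\epsilon$ with probability at most $\exp(-2n\epsilon^2)$.

Given $P$, generate for each pair $x$ an independent i.i.d. sequence with law $P(\cdot|x)$, and use its $j$-th term as the next state after the $j$-th visit to $x$. Let $\hat P_n(\cdot|x)$ be the empirical law of the first $n$ terms, and put $\ell=4S\log(2AT)$. Total variation distance is a maximum over the $2^S$ subsets of $\mathcal S$. By Hoeffding's inequality and a union bound,

$$\|P(\cdot|x)-\hat P_n(\cdot|x)\|_{TV}\le\sqrt{\ell/(2n)}\qquad\text{for all }x\text{ and }1\le n\le T,$$

except with probability at most $p=2^SSAT\exp(-\ell)$.

Let $\mathcal C_e$ be the set of kernels $Q$ such that $Q(\cdot|x)$ is within total variation distance $\sqrt{\ell/(2n_e(x))}$ of $\hat P_{n_e(x)}(\cdot|x)$ whenever $n_e(x)\ge1$. This set is determined by $H_e$, so (6) gives $\mathbb P(P_e\notin\mathcal C_e)=\mathbb P(P\notin\mathcal C_e)\le p$. There are at most $T$ epochs. Hence $P,P_e\in\mathcal C_e$ for all $e\le m$, except with probability at most

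$$2Tp=2^{S+1}SAT^2(2AT)^{-4S}\le T^{-2}.$$

Outside this exceptional event, $\delta_e(x)\le\sqrt{2\ell/n_e(x)}$ whenever $n_e(x)\ge1$.

If the $j$-th visit to $x$ falls in epoch $e$, then $n_e(x)\ge j-\tau$. Bound the error by $1$ on the first $\tau$ visits to each pair. With $N(x)$ the total number of visits to $x$ by time $T$, the Cauchy–Schwarz inequality gives

$$W\le\sum_x\Big(\tau+\sum_{i=1}^{N(x)}\sqrt{2\ell/i}\Big)\le SA\tau+2\sqrt{2\ell}\sum_x\sqrt{N(x)}\le SA\tau+2\sqrt{2\ell SAT}\le w.\qquad\blacksquare$$

### A.2 Proof of Lemma 4

Let $\lambda$ be the average reward of always playing $a_1$ under $Q$. By Lemma 1, applied to $Q$, there is a function $h$ with

$$h(s)=\mathbf 1\{s=1\}+\varphi(s),\qquad\varphi(s)=Qh(s,a_1)-\lambda.$$

Any two rows for $a_1$ are within total variation distance $\varepsilon$. Thus $\operatorname{sp}(\varphi)\le\varepsilon\operatorname{sp}(h)\le\varepsilon(1+\operatorname{sp}(\varphi))$, which gives $\operatorname{sp}(\varphi)\le2\varepsilon$. By (9), for every state $s$,

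$$G(s):=Qh(s,a_1)-Qh(s,a_2)\ge Q(1|s,a_1)-Q(1|s,a_2)-2\varepsilon>0.$$

Average the equation for $h$ over any $q\in\Omega(Q)$ and use $\langle q,h\rangle=\langle q,Qh\rangle$. This gives

$$\lambda-\langle q,r\rangle=\sum_sq(s,a_2)G(s).$$

The value $\lambda$ is attainable, so every maximizer has $q(s,a_2)=0$ for all $s$. Every state has positive mass under $q$, because $Q$ has positive entries. The policy of $q$ therefore plays only $a_1$. $\blacksquare$
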